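# Shared Colored Noise Gives the Distributed ADMM Sampler Its Optimal Order of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that hold separate parts of a dataset often need samples from their joint posterior. Tzikas et al. (2024) proposed to generate such samples by adding noise to consensus ADMM. Under a restriction on the objectives and the graph, and for a suitable penalty $\rho$, they bounded the Wasserstein error by a decaying term plus a constant. We show that, with their noise, no choice of $\rho$ makes this constant small in general. We then change only the noise, to a two-term moving average shared by the agents. For every penalty, every connected graph, and all smooth strongly convex objectives on $\mathbb R^d$, the error falls geometrically to $\widetilde O(\sqrt d\,\rho^{-3/2})$. Accuracy $\varepsilon$ therefore takes $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ iterations, against $\widetilde O(d\,\varepsilon^{-2})$ in the guarantees for decentralized Langevin methods. Up to logarithms, no data-independent noise gives consensus ADMM a better dependence on $\rho$, $d$, or $\varepsilon$.

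**Keywords:** distributed sampling, ADMM, Langevin dynamics, colored noise, Wasserstein distance, lower bounds

## 1 Introduction

Many learning problems involve data that cannot be moved to one machine. When a point estimate is enough, the consensus alternating direction method of multipliers (C-ADMM) is a standard tool. Each agent solves a local proximal problem and sends one vector to its neighbors.

Bayesian inference needs samples instead of a point estimate. Tzikas et al. (2024) obtain a sampler, D-ADMMS, by perturbing the proximal step of C-ADMM. Their Theorem 3 assumes

$$\tau_f^{-1}\sqrt{\tau_f^{-2}+4\tau_G^{-2}}-\tau_f^{-2}>m_f^{-1},\tag{1}$$

where $m_f$ is the strong convexity constant and $\tau_f,\tau_G$ are the condition numbers of the objectives and the graph. It states that, for some penalty, the Wasserstein error is at most a geometric term plus four constant terms. It does not show that any prescribed accuracy can be reached.

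This paper determines how accurate a sampler of this form can be. The contributions are the following.

- We prove geometric contraction for every penalty, without condition (1) (Lemma 2).
- With a different noise, and the same proximal and dual updates, we bound the limiting error by $\widetilde O(\sqrt d\,\rho^{-3/2})$ (Theorem 5). This gives $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ iterations (Corollary 6). No third derivatives are assumed.
- We prove lower bounds of the same orders for every data-independent noise, including non-Gaussian and nonstationary noise (Theorem 7).
- For the original noise, we remove two of the four constant terms, and we show that the error can stay bounded away from zero uniformly in the penalty (Proposition 8).

Section 2 discusses earlier work, Section 3 states the problem, and Section 4 gives the algorithm. Section 5 contains the results, Section 6 an example, and Section 7 open questions. Proofs are in the appendices.

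## 2 Related Work

**Decentralized Langevin MCMC.** Gürbüzbalaban et al. (2021) bound the error of decentralized stochastic gradient Langevin dynamics by a geometric term plus a multiple of the square root of the step size. The EXTRA variant of Gürbüzbalaban et al. (2024) improves the dependence on the smoothness constant and has complexity $\widetilde O(d/\varepsilon^2)$. Bajwa et al. (2025) obtain $\widetilde O(\varepsilon^{-2})$ on time-varying graphs. These papers allow stochastic gradients, which we do not, *but their bounds remain of order $\varepsilon^{-2}$ with exact gradients.*

**ADMM and Sampling.** Shi et al. (2014) and Makhdoumi and Ozdaglar (2017) prove linear convergence of distributed ADMM. Lemma 2 applies the energy argument of that literature to two noisy runs. Other samplers based on splitting draw from conditional laws of an augmented distribution (Vono et al., 2022; Yuan et al., 2025). Burger et al. (2024) show that a related primal-dual Langevin method is biased even in continuous time.

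**Discretizations on One Machine.** Let $\kappa$ be the condition number. Pedrotti and Whalley (2026) use spectral calculus, as we also do, to show that the unadjusted Langevin algorithm needs $\widetilde O(\kappa\sqrt d/\varepsilon)$ steps. The overdamped Poisson midpoint method of Srinivasan and Nagaraj (2025) needs $\widetilde O((\kappa^{4/3}d^{1/3}+\kappa d^{2/3})\varepsilon^{-2/3})$ steps. On one machine, our Lemma 3 gives $\widetilde O(\kappa^{4/3}d^{1/3}\varepsilon^{-2/3})$ proximal steps, *with no $d^{2/3}$ term.*

**Colored Noise.** The use of correlated noise to cancel first-order bias is due to Leimkuhler and Matthews (2013). In law, our recursion (8) is the sequence of drift evaluation points of a modified implicit Euler method of the kind constructed by Vilmart (2015). We claim no novelty for that recursion. *Those analyses use Taylor expansions, which are unavailable when the gradient is only Lipschitz.* We instead condition the drift error on the current position, an idea used by Mou et al. (2022), and control it with the chain rule for relative entropy.

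**Centralized Samplers with Global Aggregation.** Other centralized algorithms have better dependence on $\varepsilon$ or $d$ (Altschuler and Chewi, 2024; Chen et al., 2026; OpenAI, 2026). A network can simulate them by summing every gradient over a spanning tree, at a cost per gradient proportional to the diameter. We do not improve on such simulations, and our lower bound does not apply to them.

## 3 Problem Formulation

There are $N\ge2$ agents on an undirected graph. Agent $i$ has neighborhood $\mathcal N_i$, degree $N_i$, and a private function $f_i:\mathbb R^d\to\mathbb R$. The target is

$$\mu^*(x)\propto e^{-F(x)},\qquad F=\sum_{i=1}^N f_i .$$

Let $W$ be the 2-Wasserstein distance, let $\mu_\xi$ be the law of a random variable $\xi$, and set $\pi_i=N_i/\sum_jN_j$. We measure the error of the iterates $x_i^k$ by

$$\mathcal W_k=\Big(\sum_i\pi_i\,W^2(\mu_{x_i^k},\mu^*)\Big)^{1/2}.$$

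Tzikas et al. (2024) state their bound for the distance to the product measure $(\mu^*)^{\otimes N}$. Agents in near consensus cannot hold independent samples at the same instant. Corollary 6(b) approximates the product measure by reading the agents' iterates at different times.

## 4 Description of the Proposed Method

### 4.1 Background on C-ADMM with Injected Noise

Given $\rho>0$, initial points $x_i^0$, dual variables $p_i^0=0$, and noise vectors $\eta_i^k$, consider

$$\begin{aligned}
x_i^{k}&=\operatorname*{argmin}_x\Big\{f_i(x)+\langle p_i^{k-1},x\rangle+\rho\sum_{j\in\mathcal N_i}\Big|x-\frac{x_i^{k-1}+x_j^{k-1}}2-\eta_i^k\Big|^2\Big\},\\
p_i^k&=p_i^{k-1}+\rho\sum_{j\in\mathcal N_i}(x_i^k-x_j^k).
\end{aligned}\tag{2}$$

C-ADMM is the case $\eta_i^k=0$. D-ADMMS is the case $\eta_i^k=-w_i^k/(\sqrt2\rho)$, with independent standard Gaussian vectors $w_i^k$.

### 4.2 The Proposed Noise

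The effective step size of (2) is

$$h=\frac1{2\rho\sum_iN_i}.$$

> **Algorithm 1.** Draw $\zeta^0\sim\mathcal N(0,\tfrac h2I_d)$. For $k=1,2,\dots$:
>
> 1. Draw independent $w^k\sim\mathcal N(0,I_d)$ and $\zeta^k\sim\mathcal N(0,\tfrac h2I_d)$, common to all agents.
> 2. Each agent sets $\eta_i^k=\xi^k$, where $\xi^k=\sqrt{2h}\,w^k+\zeta^k-\zeta^{k-1}$.
> 3. Each agent computes $x_i^k$ by (2), exchanges it with its neighbors, and updates $p_i^k$.

The scale $\sqrt{2h}$ gives the correct temperature. Sharing the noise keeps it from pushing the agents apart. The difference $\zeta^k-\zeta^{k-1}$ cancels the first-order bias of the proximal step.

The noise does not depend on the data, so a common seed suffices. Without a seed, one agent can draw the noise in advance and stream it along a breadth-first tree. This adds one vector to each message on the tree and a single initial delay of at most the diameter.

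## 5 Theoretical Analysis of the Proposed Method

We split the error into three parts: the distance to a stationary run, the distance from that run to a single-machine chain, and the bias of that chain. Throughout, $C$ and $c$ are positive universal constants.

### 5.1 Assumptions, Definitions, and an Equivalent Expression of the Updates

**Assumption 1.** Each $f_i$ is $m_{f_i}$-strongly convex, with $m_{f_i}>0$.

**Assumption 2.** Each $\nabla f_i$ is $M_{f_i}$-Lipschitz.

**Assumption 3.** The graph is connected.

These assumptions are in force throughout. Fix $0<m\le\min_im_{f_i}/\pi_i$ and $M\ge\max_iM_{f_i}/\pi_i$, and put $\kappa=M/m$. Then $F$ is $m$-strongly convex and $g=\nabla F$ is $M$-Lipschitz. Let $x^*$ be the minimizer of $F$.

For stacked vectors $X=(x_1,\dots,x_N)$ we use the inner product $\langle X,X'\rangle=\sum_i\pi_i\langle x_i,x_i'\rangle$, its norm $|X|$, and $|X|_A^2=\langle X,AX\rangle$. For random vectors, $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$. We write $\mathbf 1x=(x,\dots,x)$, $X^*=\mathbf 1x^*$, and $\Delta X^k=X^k-X^{k-1}$. Define

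$$G(X)_i=\frac{\nabla f_i(x_i)}{\pi_i},\qquad (SX)_i=\frac1{2N_i}\sum_{j\in\mathcal N_i}(x_i-x_j).$$

The operator $S$ is self-adjoint with spectrum in $[0,1]$. Its range is $\mathcal R=\{V:\sum_i\pi_iv_i=0\}$. Let $S^\dagger$ be its pseudoinverse and $\gamma$ its smallest positive eigenvalue. On a regular graph, $\gamma=\tau_G^{-2}$ and one can take $\kappa=\tau_f$.

For $E=X-X'$ and $\Gamma=G(X)-G(X')$, strong convexity and cocoercivity give

$$m|E|^2\le\langle E,\Gamma\rangle,\qquad |\Gamma|^2\le M\langle E,\Gamma\rangle.\tag{3}$$

**Lemma 1.** *Let $V^k=(hp_i^k/\pi_i)_i$. Then $V^k\in\mathcal R$, and (2) is equivalent to*

$$(I-S)\Delta X^k+hG(X^k)+V^k=\eta^k,\qquad \Delta V^k=SX^k.\tag{4}$$

*Proof.* See Appendix A.

### 5.2 A Recursive Inequality and Two Bias Estimates

For $U=(X,V)$ with $V\in\mathcal R$, define the seminorm $|U|_*^2=|X|_{I-S}^2+|V|_{S^\dagger}^2$. Put

$$\Theta=1+\frac1{2mh}+\frac{2+Mh}\gamma,\qquad a=1-\frac1\Theta.\tag{5}$$

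**Lemma 2.** *For every $\rho>0$, two solutions $U,\widetilde U$ of (4) with the same noise satisfy*

$$|U^k-\widetilde U^k|_*^2\le a\,|U^{k-1}-\widetilde U^{k-1}|_*^2,\qquad |X^k-\widetilde X^k|\le|U^{k-1}-\widetilde U^{k-1}|_*.\tag{6}$$

*Suppose $(\eta^k)_{k\in\mathbb Z}$ is stationary and square integrable. Then (4) has a square-integrable stationary solution $\widehat U^k=(\widehat X^k,\widehat V^k)$, which is a fixed function of $(\eta^k,\eta^{k-1},\dots)$. The iterates (2) satisfy, for $k\ge1$,*

$$\|X^k-\widehat X^k\|\le a^{(k-1)/2}R,\qquad R=\|X^0-X^*\|+\frac{h|G(X^*)|}{\sqrt\gamma}+2\Theta\|\eta^0\|.\tag{7}$$

*Proof.* See Appendix B.

In Algorithm 1, $\|\eta^0\|=\sqrt{3hd}$. We compare its stationary run with the single-machine recursion

$$z^k=\operatorname{prox}_{hF}(z^{k-1}+\xi^k).\tag{8}$$

The map $\operatorname{prox}_{hF}$ is $(1+mh)^{-1}$-Lipschitz, so (8) has a square-integrable stationary solution that is a function of the past noise. We denote it by $z^k$. Set $n=2+\lceil\log^+(1/(Mh))\rceil$.

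**Lemma 3.** *For every $h>0$, $\;W(\mu_{z^k},\mu^*)\le C\kappa M(nh)^{3/2}\sqrt d$.*

*Proof.* See Appendix C.

**Lemma 4.** *For every $h>0$, the stationary run of Algorithm 1 satisfies $\;\|\widehat X^k-\mathbf 1z^k\|\le6\sqrt\kappa\,\gamma^{-1}Mh^{3/2}\sqrt d$.*

*Proof.* See Appendix D.

### 5.3 The Main Result

**Theorem 5.** *Under Assumptions 1–3, for every $\rho>0$ and every $k\ge1$, Algorithm 1 satisfies*

$$\mathcal W_k\le a^{(k-1)/2}R+\mathcal B,\qquad \mathcal B=C\Big(\kappa n^{3/2}+\frac{\sqrt\kappa}\gamma\Big)M\sqrt d\;h^{3/2}.$$

**Corollary 6.** *(a) Let $0<\varepsilon\le\sqrt d$ and $\Lambda=(\kappa^{1/3}+\gamma^{-2/3})(d/\varepsilon^2)^{1/3}$. Choose $\rho$ so that $Mh=c/(\Lambda\log\Lambda)$. Then $\sqrt m\,\mathcal W_k\le\varepsilon$ whenever*

$$k\ge C\big(\kappa\Lambda\log\Lambda+\gamma^{-1}\big)\log\big(2+\sqrt mR/\varepsilon\big).$$

*(b) For every $\rho>0$ and $k\ge2$, the law of $(x_1^k,x_2^{2k},\dots,x_N^{Nk})$ is within Wasserstein distance $\pi_{\min}^{-1/2}\big(3\sqrt N\,a^{(k-2)/2}R+\mathcal B\big)$ of $(\mu^*)^{\otimes N}$.*

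*Proof.* Both statements are proved in Appendix E.

The heterogeneity $|G(X^*)|$ enters the iteration count only through a logarithm. When $\gamma\ge\kappa^{-1/2}$, the network term in $\mathcal B$ is no larger than the single-machine term.

### 5.4 Optimality and the Original Noise

For $M\ge2m$, let $\mathcal F$ be the set of instances $f_i=\pi_iF$ in which $F$ is $m$-strongly convex, $\nabla F$ is $M$-Lipschitz, and $|x^*|\le\sqrt{d/m}$.

**Theorem 7.** *Fix a connected graph, a penalty $\rho>0$, and any joint law of $(X^0,\eta^1,\eta^2,\dots)$ that is the same for all instances in $\mathcal F$. Let $c_0=2^{-15}$.*

*(a) For some instance in $\mathcal F$, the iterates (2) satisfy*

$$\limsup_{k\to\infty}\mathcal W_k\ge c_0N^{-5/2}M\sqrt d\,\min\{h,1/M\}^{3/2}.$$

*(b) Let $0<\varepsilon\le\frac12c_0N^{-5/2}\sqrt{d/\kappa}$. If $\sqrt m\,\mathcal W_k\le\varepsilon$ for all $k\ge K$ and all instances in $\mathcal F$, then*

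$$K\ge c_0^{2/3}N^{-5/3}\kappa^{2/3}(d/\varepsilon^2)^{1/3}\log(\sqrt d/\varepsilon).$$

*Proof.* See Appendix F.

Thus, for a fixed graph and fixed $m,M$, Theorem 5 and Corollary 6(a) are optimal up to logarithms among all data-independent noises.

The last result concerns D-ADMMS itself. Let $m_f=\min_im_{f_i}$, $M_f=\max_iM_{f_i}$, and $\tau_f=M_f/m_f$. Write $Dw=(N_iw_i)_i$ and $b_0=m_f^{-1}\big(\frac d2\sum_iN_i^2\big)^{1/2}$.

**Proposition 8.** *For every $\rho>0$, D-ADMMS satisfies*

$$W\big(\mu_{X^k},(\mu^*)^{\otimes N}\big)\le\pi_{\min}^{-1/2}a^{(k-1)/2}R+b_0+W\big(\mu_{X^*-Dw/(\sqrt2m_f)},(\mu^*)^{\otimes N}\big).$$

*If $m_f\ge8\tau_f\sum_iN_i^2$, then for every $\rho>0$,*

$$\lim_{k\to\infty}\sum_iW^2(\mu_{x_i^k},\mu^*)\ge \frac d{4M_f}.$$

*Proof.* See Appendix G.

The two constants in the upper bound are the last two of the four in Theorem 3 of Tzikas et al. (2024). Multiplying all the $f_i$ by a large constant makes both condition (1) and the hypothesis of the lower bound true. So condition (1) does not imply convergence to the target.

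## 6 An Example in Closed Form

We report no simulations, but Bayesian linear regression can be solved exactly. Here $F$ is quadratic, so $z^k$ is Gaussian with mean $x^*$. Consider an eigendirection of $\nabla^2F$ with eigenvalue $\lambda$, and put $y=h\lambda$. In this direction $\xi^k$ has variance $3h$ and lag-one covariance $-h/2$. The variance of $z^k$ is therefore

$$\frac{3h-h/(1+y)}{(1+y)^2-1}=\frac1\lambda\Big(1-\frac{y^2}{(1+y)(2+y)}\Big).$$

Without the $\zeta$ terms it would be $\frac1\lambda\big(1-\frac y{2+y}\big)$. The colored noise thus reduces the bias from order $h$ to order $h^2$. The worst-case order $h^{3/2}$ comes from potentials whose Hessian oscillates on the scale $\sqrt h$.

## 7 Conclusions and Future Work

A change of noise lets consensus ADMM sample to any prescribed accuracy, with the best exponents in $d$ and $\varepsilon$ that the scheme permits. Three questions remain open here: i) whether the factor $n^{3/2}$ can be removed, ii) the sharp dependence on $\kappa$ and on the graph, where our upper and lower bounds differ, and iii) whether the same order is attainable without shared noise.

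## Appendix A. Proof of Lemma 1

Since $2\rho N_i=\pi_i/h$, multiplying the optimality condition in (2) by $h/\pi_i$ gives

$$hG(X^k)+V^{k-1}+X^k-(I-S)X^{k-1}=\eta^k.$$

The dual update becomes $V^k=V^{k-1}+SX^k$. Eliminating $V^{k-1}$ gives (4). Since $V^0=0$, every $V^k$ lies in $\mathcal R$. ∎

## Appendix B. Proof of Lemma 2

### Step 1: An energy identity

Let $(E^k,V^k)$ be any sequence with $V^k\in\mathcal R$ and $\Delta V^k=SE^k$, and let $\mathcal E_k=|(E^k,V^k)|_*^2$. We have $\langle E^k,V^k\rangle=\langle\Delta V^k,S^\dagger V^k\rangle$. Polarization then gives

$$2\langle E^k,(I-S)\Delta E^k+V^k\rangle=\mathcal E_k-\mathcal E_{k-1}+|\Delta E^k|_{I-S}^2+|E^k|_S^2.\tag{9}$$

For a stationary square-integrable sequence, the left side therefore has nonnegative expectation.

### Step 2: Contraction

Let $(E^k,V^k)$ be the difference of two solutions, and let $\Gamma^k=G(X^k)-G(\widetilde X^k)$. Then $(I-S)\Delta E^k+V^k=-h\Gamma^k$, and (9) yields

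$$\mathcal E_{k-1}-\mathcal E_k=|\Delta E^k|_{I-S}^2+|E^k|_S^2+2h\langle E^k,\Gamma^k\rangle.$$

In particular, $\mathcal E_{k-1}\ge\mathcal E_k+|E^k|_S^2\ge|E^k|^2$. By (3),

$$|E^k|_{I-S}^2\le\frac{\langle E^k,\Gamma^k\rangle}m,\qquad |V^k|_{S^\dagger}^2\le\frac2\gamma\Big(|\Delta E^k|_{I-S}^2+h^2M\langle E^k,\Gamma^k\rangle\Big).$$

Hence $\mathcal E_k\le(\Theta-1)(\mathcal E_{k-1}-\mathcal E_k)$, which proves (6).

### Step 3: The stationary solution

The point $U^*=(X^*,-hG(X^*))$ is fixed by the noiseless recursion. One step from $U^*$ with noise $\eta$ produces a deviation $(E,SE)$ with $E+h\Gamma=\eta$. Its seminorm equals $|E|$, which is at most $|\eta|$.

Let $U^{k,j}$ be the state at time $k$ of the run started from $U^*$ at time $j$. By (6),

$$|U^{k,j-1}-U^{k,j}|_*\le a^{(k-j)/2}|\eta^j|,$$

and for $k>j$ the primal parts differ by at most $a^{(k-j-1)/2}|\eta^j|$. So $U^{k,j}$ converges in $L^2$ as $j\to-\infty$. The limit is a stationary solution of (4), and

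$$\big(\mathbb E|\widehat U^k-U^*|_*^2\big)^{1/2}\le\frac{\|\eta^0\|}{1-\sqrt a}\le2\Theta\|\eta^0\|.\tag{10}$$

Thus $\mathbb E|U^0-\widehat U^0|_*^2\le R^2$, and (7) follows from (6). ∎

## Appendix C. Proof of Lemma 3

We use three known facts.

**(F1)** (Bakry et al., 2014.) The diffusion $dY_t=-g(Y_t)dt+\sqrt2\,dB_t$ is reversible for $\mu^*$. Its semigroup is $Q_t=e^{-t\mathcal L}$, where $\mathcal L\ge0$ is self-adjoint on $L^2(\mu^*)$ with quadratic form $\int|\nabla\psi|^2d\mu^*$. Solutions driven by the same Brownian motion contract, so $Q_t$ does not increase Lipschitz constants. For stationary $Y$, integration by parts and the spectral theorem give

$$\|g(Y_0)\|^2\le Md,\qquad\|Y_t-Y_0\|^2\le2td.\tag{11}$$

For the next two facts, let $dH_t=-(g(H_t)+r_t)dt+\sqrt2\,dB_t$, with $r$ progressively measurable and with $H_0$ and $r$ square integrable.

**(F2)** (Girsanov's entropy bound; see Lehec, 2013.) Given the past at time $t_0$, compare the law of $(H_t)_{t_0\le t\le t_1}$ with that of the diffusion in (F1) started from $H_{t_0}$. The expected relative entropy is at most $\frac14\int_{t_0}^{t_1}\|r_t\|^2dt$.

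**(F3)** (Brunick and Shreve, 2013, Corollary 3.7.) There is a measurable $\bar r$ with $\bar r(t,H_t)=\mathbb E[r_t\mid H_t]$ for almost every $t$. The equation $d\bar H_t=-(g(\bar H_t)+\bar r(t,\bar H_t))dt+\sqrt2\,d\bar B_t$ has a weak solution with the same one-time marginals as $H$.

Set $s=h/4$, $T=nh$, and $\delta=M\sqrt{Td}$. We must show that $W(\mu_{z^k},\mu^*)\le C\kappa T\delta$. The plan is to construct a continuous process that follows the chain closely and whose drift, given its position, is nearly $-g$.

### Step 1: A crude estimate

Realize $\sqrt{2h}\,w^k$ as $\beta_k=\sqrt2(B_{kh}-B_{(k-1)h})$ for a two-sided Brownian motion $B$ independent of the $\zeta^k$. Let $Y$ be the stationary diffusion driven by $B$. The variables $u_k=z^k-\zeta^k$ form a stationary Markov chain:

$$u_k=u_{k-1}-hg(u_k+\zeta^k)+\beta_k,\quad\text{that is,}\quad u_k+\zeta^k=\operatorname{prox}_{hF}(u_{k-1}+\beta_k+\zeta^k).\tag{12}$$

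The sequence $e_k=u_k-Y_{kh}$ is stationary, so $\mathbb E\langle e_k,\Delta e_k\rangle\ge0$. Also $\Delta e_k=-\int_{(k-1)h}^{kh}(g(z^k)-g(Y_t))dt$. Define

$$\mathcal A=\frac1h\int_{(k-1)h}^{kh}\mathbb E\langle z^k-Y_t,\,g(z^k)-g(Y_t)\rangle\,dt.$$

Write $z^k-Y_t=e_k+(\zeta^k+Y_{kh}-Y_t)$. The term $e_k$ contributes at most zero to $\mathcal A$. By (11), the average over $t$ of $\|\zeta^k+Y_{kh}-Y_t\|^2$ is at most $\frac32hd$. Cauchy–Schwarz and cocoercivity give $\mathcal A\le(\frac32hd\cdot M\mathcal A)^{1/2}$. Hence

$$\mathcal A\le\tfrac32Mhd.\tag{13}$$

It follows that $W^2(\mu_{z^k},\mu^*)\le\frac32\kappa hd$, which proves the lemma when $MT>1$.

From now on assume $MT\le1$. Put $K=\lceil1/(Mh)\rceil$ and $t_*=Kh$, so that $1/M\le t_*\le2/M$.

### Step 2: An auxiliary process

Let $\Phi(x)=x-sg(x)$, which is 1-Lipschitz, and $\bar g(x)=\mathbb E\,g(\Phi(x)+\zeta^0)$, which is $M$-Lipschitz. Note that $\zeta^0$ has the law of $\sqrt2B_s$. By (11),

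$$\|Y_s-\Phi(Y_0)-\sqrt2B_s\|\le Ms\sqrt{2sd}\le T\delta.\tag{14}$$

Let $\varphi$ be the density of a sum of $n$ independent uniform variables on $[0,h]$. It is continuous, symmetric about $T/2$, and zero outside $(0,T)$. For $\lambda\ge0$, Poisson summation gives

$$\psi_t(\lambda):=h\sum_{k\in\mathbb Z}\varphi(t-kh)e^{-\lambda(t-kh)}-\int\varphi(\tau)e^{-\lambda\tau}d\tau=\sum_{j\ne0}\Big(\frac{1-e^{-\lambda h}}{\lambda h+2\pi\mathrm ij}\Big)^ne^{2\pi\mathrm ijt/h}.$$

Since $n\ge2$ and $e^{-n}\le Mh$,

$$|\psi_t(\lambda)|\le4e^{-n}\min\{1,\lambda h\}\le4Mh\sqrt{\lambda h}.\tag{15}$$

Taking $\lambda=0$ shows that $h\sum_k\varphi(t-kh)=1$.

Set $H_t=Y_t$ for $t\le0$, and write $A_k=g(\Phi(H_{kh})+\zeta^k)$. For $t\ge0$, let $H$ solve $dH_t=-(g(H_t)+r_t)dt+\sqrt2\,dB_t$, where

$$r_t=\bar g(H_t)-g(H_{t-s})+h\sum_k\varphi(t-kh)A_k-\int\varphi(t-\tau)\bar g(H_\tau)\,d\tau.\tag{16}$$

The drift is Lipschitz in the past path, so there is a unique square-integrable strong solution. The variable $H_t$ is independent of $(\zeta^k)_{kh\ge t}$.

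We next bound moments. Pointwise,

$$|A_k-g(H_{kh})|\le M\big(s|g(H_{kh})|+|\zeta^k|\big),\qquad|\bar g-g|\le M\big(s|g|+\sqrt{2sd}\big).$$

Let $y(t)=\sqrt{Md}+\sup_{\tau\le t}\|g(H_\tau)\|$. Then $\|g(H_t)+r_t\|\le Cy(t)$, and so $y(t)\le C\sqrt{Md}+CM\int_0^ty$ on $[0,t_*]$. Grönwall's inequality gives $y(t_*)\le C\sqrt{Md}$. Consequently $\|H_t-H_\tau\|\le C\sqrt{Td}$ for $t-T\le\tau\le t\le t_*$. For $\tau$ and $kh$ in $[t-T,t]$, we obtain

$$\|g(H_\tau)-g(H_t)\|+\|\bar g(H_\tau)-g(H_t)\|+\|A_k-g(H_t)\|\le C\delta.\tag{17}$$

The weights in (16) sum to zero and have total absolute mass 4. Hence $\|r_t\|\le C\delta$ on $[0,t_*]$.

### Step 3: The conditional drift at equilibrium

Fix $t\in[0,t_*]$. The variable $r_t$ is a function of the window

$$\big((H_\tau)_{t-T\le\tau\le t},\ (\zeta^k)_{t-T<kh<t}\big).$$

Let $\mathsf P_t$ be the law of this window. Let $\mathsf Q_t$ be its law when the path is a stationary Langevin path independent of the $\zeta^k$.

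By reversibility, under $\mathsf Q_t(\cdot\mid H_t=x)$ the backward path is a Langevin diffusion started at $x$. The conditional mean of $r_t$ is therefore $v_t(x)$, where

$$v_t=\bar g-Q_sg+h\sum_k\varphi(t-kh)Q_{t-kh}\bar g-\int\varphi(\tau)Q_\tau\bar g\,d\tau=\bar g-Q_sg+\psi_t(\mathcal L)\bar g.$$

The first expression shows that $v_t$ is $4M$-Lipschitz. By (14), $\|\bar g-Q_sg\|_{L^2(\mu^*)}\le MT\delta$. By (15) and the spectral theorem, applied to each coordinate,

$$\|\psi_t(\mathcal L)\bar g\|_{L^2(\mu^*)}\le4Mh\sqrt h\,M\sqrt d\le4MT\delta.$$

Coupling $H_t$ optimally with $\mu^*$ gives

$$\|v_t(H_t)\|\le5MT\delta+4M\,W(\mu_{H_t},\mu^*).\tag{18}$$

### Step 4: The conditional drift away from equilibrium

Let $\mathcal K(t)=\mathrm{KL}(\mu_{H_t}\|\mu^*)$, which is zero for $t\le0$. The $\zeta^k$ in the window are independent of $H_{t-T}$. When $t<T$, they are independent of the whole path up to time 0. Apply (F2) from time $\max\{t-T,0\}$, in a filtration that contains all the $\zeta^k$ from the start. This gives

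$$\mathrm{KL}(\mathsf P_t\|\mathsf Q_t)\le\mathcal K(t-T)+CT\delta^2.$$

In particular, $\mathcal K$ is bounded on $[0,t_*]$. Now apply the chain rule at the right endpoint of the window:

$$\mathbb E\,\mathrm{KL}\big(\mathsf P_t(\cdot\mid H_t)\,\|\,\mathsf Q_t(\cdot\mid H_t)\big)\le\mathcal K(t-T)-\mathcal K(t)+CT\delta^2.\tag{19}$$

Under $\mathsf Q_t(\cdot\mid H_t=x)$, regard $r_t$ as a function of the Brownian motion driving the backward path and of the standard Gaussian vectors $\zeta^k/\sqrt{2s}$. Because $g$ is monotone, a Brownian shift of Cameron–Martin norm $\ell$ moves the path by at most $\sqrt{2T}\,\ell$ in the supremum norm. So $r_t$ is $5M\sqrt T$-Lipschitz in these Gaussian inputs. Gaussian concentration gives, for every $\theta\in\mathbb R^d$,

$$\log\mathbb E_{\mathsf Q_t}\big[e^{\langle\theta,\,r_t-v_t(x)\rangle}\mid H_t=x\big]\le\tfrac{25}2M^2T|\theta|^2.$$

Apply the Donsker–Varadhan inequality for each $x$, optimize over $\theta$, and use (19). For $\epsilon(t)=\|\mathbb E[r_t\mid H_t]-v_t(H_t)\|$, the result is

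$$\epsilon(t)^2\le50M^2T\big(\mathcal K(t-T)-\mathcal K(t)+CT\delta^2\big).$$

The entropy terms telescope:

$$\int_0^{t_*}\big(\mathcal K(t-T)-\mathcal K(t)\big)dt=-\int_{t_*-T}^{t_*}\mathcal K(t)\,dt\le0.$$

By Cauchy–Schwarz,

$$\int_0^{t_*}\epsilon(t)\,dt\le Ct_*MT\delta\le CT\delta.\tag{20}$$

### Step 5: The law of the auxiliary process

Take $\bar H$ from (F3). Couple it with the Langevin diffusion that has the same initial point and Brownian motion. That diffusion has law $\mu^*$ at all times. By monotonicity of $g$, the two processes differ at time $t$ by at most $\int_0^t|\bar r(\tau,\bar H_\tau)|d\tau$. Using (18) and (20),

$$W(\mu_{H_t},\mu^*)\le\int_0^t\|\mathbb E[r_\tau\mid H_\tau]\|\,d\tau\le CT\delta+4M\int_0^tW(\mu_{H_\tau},\mu^*)\,d\tau.$$

Since $Mt_*\le2$, Grönwall's inequality gives

$$W(\mu_{H_{t_*}},\mu^*)\le CT\delta.\tag{21}$$

### Step 6: Returning to the chain

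Let $\chi(\tau)=\int_\tau^\infty\varphi$ and

$$Z_t=h\sum_{kh\le t}\chi(t-kh)A_k-\int_{-\infty}^t\chi(t-\tau)\bar g(H_\tau)\,d\tau-\int_{t-s}^tg(H_\tau)\,d\tau.$$

For $t>0$, this process jumps by $hA_k$ at $t=kh$ and has derivative $-(g(H_t)+r_t)$ elsewhere. Thus $\tilde u_k=H_{kh}-Z_{kh}$ satisfies

$$\tilde u_k=\tilde u_{k-1}-hA_k+\beta_k,\qquad k\ge1.\tag{22}$$

Symmetry of $\varphi$ gives $\sum_{j\ge0}\chi(jh)=(n+1)/2$ and $\int_0^\infty\chi=nh/2$. The weights in $Z_{kh}$ therefore sum to $h/2-s=s$. This identity is the reason for choosing the variance $h/2$ for $\zeta^k$. The total absolute mass of the weights is at most $2T$, so (17) gives

$$\|\tilde u_k-\Phi(H_{kh})\|=\|Z_{kh}-sg(H_{kh})\|\le CT\delta,\qquad0\le k\le K.\tag{23}$$

Hence $\|A_k-g(\tilde u_k+\zeta^k)\|\le CMT\delta$. By (22), $\tilde u$ obeys (12) up to an error of norm at most $ChMT\delta$ in the argument of the proximal map.

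Let $u'$ solve (12) exactly from $u_0'=\tilde u_0$. This initial point is independent of $(\beta_k,\zeta^k)_{k\ge1}$. The proximal map is nonexpansive, so $\|u'_K-\tilde u_K\|\le CKhMT\delta\le CT\delta$. Since $H_0\sim\mu^*$ and $\Phi$ is 1-Lipschitz, (21) and (23) now give

$$W(\mu_{u'_K},\mu_{u'_0})\le CT\delta.$$

Running (12) for $K$ steps contracts $W$ by the factor $(1+mh)^{-K}\le\kappa/(1+\kappa)$. The stationary law therefore satisfies $W(\mu_{u_0},\mu_{u'_0})\le C\kappa T\delta$. Couple these initial points optimally and use the same subsequent noise. Then

$$W(\mu_{z^K},\mu_{u'_K+\zeta^K})\le C\kappa T\delta.$$

Finally, $u'_K+\zeta^K$ is within $CT\delta$ in $L^2$ of $\Phi(H_{t_*})+\zeta^K$, and $\zeta^K$ is independent of $H_{t_*}$. By (21) and (14), the law of this last variable is within $CT\delta$ of $\mu_{Y_s}=\mu^*$. ∎

## Appendix D. Proof of Lemma 4

### Step 1: Reduction to a linear filter

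Let $J(x)=G(\mathbf 1x)-\mathbf 1g(x)$. This is the orthogonal projection of $G(\mathbf 1x)$ onto $\mathcal R$, so $J$ is $M$-Lipschitz. Put $E^k=\widehat X^k-\mathbf 1z^k$ and $\Gamma^k=G(\widehat X^k)-G(\mathbf 1z^k)$. Subtracting $\Delta z^k+hg(z^k)=\xi^k$ from (4) gives

$$(I-S)\Delta E^k+\widehat V^k=-hJ(z^k)-h\Gamma^k,\qquad\Delta\widehat V^k=SE^k.$$

In Step 2 we construct a square-integrable solution in $\mathcal R\times\mathcal R$, jointly stationary with the noise, of

$$(I-S)\Delta E_\circ^k+V_\circ^k=-hJ(z^k),\qquad\Delta V_\circ^k=SE_\circ^k.\tag{24}$$

Apply (9) to the difference of the two systems and take expectations. This gives $\mathbb E\langle E^k-E_\circ^k,\Gamma^k\rangle\le0$. By (3),

$$\mathbb E\langle E^k,\Gamma^k\rangle\le\|E_\circ^k\|\big(M\,\mathbb E\langle E^k,\Gamma^k\rangle\big)^{1/2}.$$

Using (3) once more, $\|E^k\|\le\sqrt\kappa\,\|E_\circ^k\|$.

### Step 2: Two bounds on the filter

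Choose an orthonormal eigenbasis of $S$ on $\mathcal R$. In a coordinate with eigenvalue $\sigma\in[\gamma,1]$, system (24) reads

$$(1-\sigma)\Delta e_k+v_k=y_k,\qquad \Delta v_k=\sigma e_k.$$

The polynomial $P(b)=\sigma+(1-\sigma)(1-b)^2$ has no zero with $|b|\le1$. So for any stationary square-integrable input $y$, the equation $(\sigma+(1-\sigma)\Delta^2)\alpha=y$ has a causal stationary solution. We take $e=\Delta\alpha$ and $v=\sigma\alpha$.

The transfer function from $y$ to $e$ is $(1-b)/P(b)$, with $b=e^{-\mathrm i\omega}$. It satisfies

$$\Big|\frac{1-b}{P(b)}\Big|\le\frac2\gamma,\qquad\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|P(b)|^2}=\frac{2-\sigma}{\sigma^2(4-3\sigma)}\le\frac1{\gamma^2}.\tag{25}$$

For the first bound, note that $\operatorname{Re}\frac1{1-b}=\frac12$ and $\operatorname{Re}(1-b)\ge0$, so $\operatorname{Re}\frac{P(b)}{1-b}\ge\frac\sigma2$. The integral is the variance of a second-order autoregression with unit innovations and coefficients $c_1=2(1-\sigma)$, $c_2=-(1-\sigma)$. That variance is $\frac{1-c_2}{(1+c_2)((1-c_2)^2-c_1^2)}$.

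### Step 3: Bounding the response

With $Y$ as in Appendix C, split $J(z^k)=J(Y_{kh})+\big(J(z^k)-J(Y_{kh})\big)$.

Let $J_l$ be a coordinate of $J$ in the eigenbasis. Let $\nu_l$ be the spectral measure of $J_l-\int J_l\,d\mu^*$ for $\mathcal L$. The centered sequence $J_l(Y_{kh})$ has spectral density

$$\int\frac{1-q^2}{|1-qb|^2}\,\nu_l(d\lambda),\qquad q=e^{-\lambda h}.$$

Since $|1-qb|\ge\frac{1+q}2|1-b|$, this density times $|1-b|^2$ is at most

$$\int4\tanh(\lambda h/2)\,\nu_l(d\lambda)\le2h\int|\nabla J_l|^2d\mu^*.$$

The filter annihilates constants, and $\sum_l|\nabla J_l|^2\le M^2d$. By the second bound in (25), the response to $J(Y_{kh})$ has norm at most $M\sqrt{2hd}/\gamma$.

For the remainder, (3) gives $|J(x)-J(x')|^2\le M\langle x-x',g(x)-g(x')\rangle$. Insert $J(Y_t)$, average over $t\in[(k-1)h,kh]$, and use (13) and (11):

$$\|J(z^k)-J(Y_{kh})\|\le\big(\sqrt{3/2}+1\big)M\sqrt{hd}.$$

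The first bound in (25) controls the response to this remainder. Altogether,

$$\|E_\circ^k\|\le\big(\sqrt2+\sqrt6+2\big)\frac{Mh^{3/2}\sqrt d}\gamma\le\frac{6Mh^{3/2}\sqrt d}\gamma.\qquad∎$$

## Appendix E. Proofs of Theorem 5 and Corollary 6

**Theorem 5.** By the triangle inequality,

$$\mathcal W_k\le\|X^k-\widehat X^k\|+\|\widehat X^k-\mathbf 1z^k\|+W(\mu_{z^k},\mu^*).$$

Lemmas 2, 4, and 3 bound the three terms.

**Corollary 6(a).** We have

$$\sqrt m\,\mathcal B\le C(\sqrt\kappa+\gamma^{-1})(nMh)^{3/2}\sqrt d\le C\varepsilon\,(n\Lambda Mh)^{3/2}.$$

Since $\Lambda\ge2$, the chosen step size gives $n\le C\log(e/c)\log\Lambda$. So $\sqrt m\,\mathcal B\le\varepsilon/2$ when $c$ is a small enough universal constant. Also $\Theta\le C(\kappa\Lambda\log\Lambda+\gamma^{-1})$ and $a\le e^{-1/\Theta}$. Hence $\sqrt m\,a^{(k-1)/2}R\le\varepsilon/2$ for the stated $k$.

**Corollary 6(b).** For each $i$, let $\widehat X_{[i]}$ be the stationary run in which all $(w^j,\zeta^j)$ with $j\le(i-1)k$ are replaced by fresh independent copies. The variables $\widehat X_{[i]}^{ik}$, $1\le i\le N$, are independent. By Lemmas 3 and 4, the vector formed from their $i$-th blocks has law within $\pi_{\min}^{-1/2}\mathcal B$ of $(\mu^*)^{\otimes N}$.

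The runs $\widehat X_{[i]}$ and $\widehat X$ use the same noise from time $(i-1)k+2$ on. By (6), (7), and (10),

$$\|X^{ik}-\widehat X_{[i]}^{ik}\|\le3a^{(k-2)/2}R.$$

Extract the $i$-th block and sum the squares over $i$. ∎

## Appendix F. Proof of Theorem 7

The idea is that the iterates react more strongly to a fine ripple in the potential than the target does, whatever the noise.

### Step 1: Two instances

Let $h_*=\min\{h,1/M\}$, $\omega_0=\sqrt{32N/h_*}$, and $\Omega=16N\omega_0$. For $\omega_0\le|\omega|\le\Omega$ and a phase $\theta$, define

$$F_0(x)=\frac{3M}8|x|^2,\qquad\Psi(x)=\frac M{4\omega^2}\sum_{l=1}^d\cos(\omega x_l+\theta),\qquad F_1=F_0+\Psi.$$

The gradient $\nabla\Psi$ is $M/4$-Lipschitz and has norm at most $M\sqrt d/(4|\omega|)$. So both Hessians lie between $M/2$ and $M$, and both minimizers have norm at most $\sqrt d/(3\omega_0)\le\sqrt{d/m}$. Both instances belong to $\mathcal F$.

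The measures $\mu_t\propto e^{-F_0-t\Psi}$ are product measures, so

$$\int\Psi\,d\mu_0-\int\Psi\,d\mu_1=\int_0^1\operatorname{Var}_{\mu_t}(\Psi)\,dt\le\frac{M^2d}{16\omega^4}\le\frac{h_*M^2d}{512N\omega^2}.\tag{26}$$

### Step 2: A pathwise inequality

Run (2) on $F_0$ and on $F_1$ with the same initial point and noise. Call the iterates $y_i^k$ and $x_i^k$, respectively. Let $e_i^k=x_i^k-y_i^k$, $E^k=(e_i^k)_i$, and $\bar e^k=\sum_i\pi_ie_i^k$. Let $V^k$ be the difference of the scaled dual variables. Then

$$(I-S)\Delta E^k+V^k=-h\Big(\tfrac{3M}4E^k+(\nabla\Psi(x_i^k))_i\Big).\tag{27}$$

Sum (9) over $1\le k\le K$, using $\mathcal E_0=0$ and $|\Delta E^k|_{I-S}\ge|\Delta\bar e^k|$. Combine the result with $\Psi(y)-\Psi(x)\ge-\langle x-y,\nabla\Psi(x)\rangle-\frac M8|x-y|^2$. This gives

$$\sum_{k=1}^K\sum_i\pi_i\big(\Psi(y_i^k)-\Psi(x_i^k)\big)\ge\frac12\sum_{k=1}^K\Big(M|E^k|^2+\frac{|\Delta\bar e^k|^2}h\Big).$$

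The $\pi$-average of (27) and the Lipschitz bound on $\nabla\Psi$ give

$$\Big|\sum_i\pi_i\nabla\Psi(y_i^k)\Big|\le\frac{|\Delta\bar e^k|}h+M|E^k|.$$

Since $h^{-1}+M\le2/h_*$, Cauchy–Schwarz yields

$$\frac1K\sum_{k=1}^K\sum_i\pi_i\,\mathbb E\big[\Psi(y_i^k)-\Psi(x_i^k)\big]\ge\frac{h_*M^2d}{64\omega^2}\,I_K(\omega,\theta),\tag{28}$$

where

$$I_K(\omega,\theta)=\frac1{Kd}\sum_{k=1}^K\sum_{l=1}^d\mathbb E\Big(\sum_i\pi_i\sin(\omega y_{i,l}^k+\theta)\Big)^2\in[0,1].$$

### Step 3: Choosing the ripple

The iterates $y_i^k$ do not depend on $(\omega,\theta)$. Draw $\theta$ uniformly on $[0,2\pi]$, and draw $\omega$ independently from the triangular density on $[-\Omega,\Omega]$.

Averaging over $\theta$ turns each square in $I_K$ into $\frac12\sum_{i,j}\pi_i\pi_j\cos(\omega(y_{i,l}^k-y_{j,l}^k))$. The triangular density has a nonnegative Fourier transform. So the mean of $I_K$ is at least $\frac12\sum_i\pi_i^2\ge\frac1{2N}$. By the reverse Fatou lemma, the same holds for $\limsup_KI_K$.

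The event $|\omega|<\omega_0$ has probability at most $\frac1{8N}$. Hence some pair with $\omega_0\le|\omega|\le\Omega$ has $\limsup_KI_K\ge\frac1{4N}$. Fix this pair.

Subtract (26) from (28) and divide by the Lipschitz bound $M\sqrt d/(4|\omega|)$ of $\Psi$. We obtain

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\big(\mathcal W_k(F_0)+\mathcal W_k(F_1)\big)\ge\frac{h_*M\sqrt d}{128N\Omega}\ge2c_0N^{-5/2}M\sqrt d\,h_*^{3/2}.$$

One of the two instances therefore satisfies (a).

### Step 4: The number of iterations

Under the hypothesis of (b), part (a) gives

$$(Mh_*)^{3/2}\le\frac{N^{5/2}\sqrt\kappa\,\varepsilon}{c_0\sqrt d}\le\frac12.$$

So $h_*=h$ and $1/(mh)\ge c_0^{2/3}N^{-5/3}\kappa^{2/3}(d/\varepsilon^2)^{1/3}$.

Now take $F_\pm(x)=\frac m2|x\mp b|^2$ with $|b|=\sqrt{d/m}$, and use the same initial point and noise in both runs. By (4), every agent's two iterates differ by $2b\,(1-(1+mh)^{-k})$. The means of the two targets differ by $2b$. Accuracy at time $K$ thus forces $|b|(1+mh)^{-K}\le\varepsilon/\sqrt m$. Hence $K\ge\log(\sqrt d/\varepsilon)/(mh)$. ∎

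## Appendix G. Proof of Proposition 8

Let $e_i=\hat x_i^k-x^*$ for the stationary run of D-ADMMS. Apply (9) to $\widehat U-U^*$ and take expectations. Since $\pi_i\eta_i^k=-\sqrt2\,hN_iw_i^k$, strong convexity gives

$$m_f\sum_i\|e_i\|^2\le-\sqrt2\sum_iN_i\,\mathbb E\langle e_i,w_i^k\rangle.$$

Completing the square, as Tzikas et al. (2024) also do,

$$\sum_i\Big\|e_i+\frac{N_iw_i^k}{\sqrt2m_f}\Big\|^2\le b_0^2.$$

With (7) and the triangle inequality, this proves the upper bound. It also shows that $(\sum_i\|e_i\|^2)^{1/2}\le2b_0$.

For $Y\sim\mu^*$, integration by parts gives $d=\mathbb E\langle Y-x^*,g(Y)\rangle\le NM_f\|Y-x^*\|^2$. Therefore

$$\Big(\sum_iW^2(\mu_{\hat x_i^k},\mu^*)\Big)^{1/2}\ge\sqrt N\,\|Y-x^*\|-2b_0\ge\sqrt{d/M_f}-2b_0.$$

The hypothesis on $m_f$ is equivalent to $2b_0\le\frac12\sqrt{d/M_f}$. By (7), the laws of the iterates converge in $W$ to the stationary ones, which completes the proof. ∎
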